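\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bnull}{\mathbf{0}}

\title{Parallel dynamics of Ising spins on finitely connected random
graphs: an elementary proof of the path probability equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the closed equation of Hatchett et al.\ for
the single-spin path probabilities of Ising systems with parallel
dynamics on finitely connected Poissonian random graphs. The proof is
one induction on the number of time steps, carried out in the finite
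system. It looks only at the nearest neighbours of a few sites, and
needs no saddle-point integration, limiting tree or estimate on loops.
For independent and identically distributed initial spins and any fixed
number of time steps, it covers all temperatures, bond distributions,
degrees of graph symmetry and single-site perturbation fields. It also
shows that the infinite size limit exists and that the order parameter
is self-averaging.
\end{abstract}

\section{Introduction}

Spin systems on random graphs of finite mean degree have long served as
models of dilute spin glasses \cite{VB} and of neural networks
\cite{DGZ}. Each spin in such a system feels only a few others, so the
local fields are not Gaussian, and along a reciprocated bond a spin also
feels its own past. For strictly asymmetric graphs this feedback is
absent, and the dynamics was solved in \cite{DGZ} by inspecting the tree
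of ancestors of a site. Hatchett, Wemmenhove, P\'erez Castillo,
Nikoletopoulos, Skantzos and Coolen \cite{H} dealt with arbitrary
symmetry. Their main result is a closed equation for the probability of
a single-spin path in the presence of a perturbing field path. They
obtained it by a formal steepest descent evaluation of a generating
functional, with self-averaging taken as an assumption. The calculation
was extended to other degree distributions in \cite{MC}.

The same equation has since been understood in terms of trees. Neri and
Boll\'e \cite{NB} recovered it by the cavity method, assuming on the
grounds of local tree structure that the neighbours of a removed site
decouple, both dynamically and under the disorder average (their
equations (9) and (16)). A continuous time version is given in
\cite{MP}. Kanoria and Montanari \cite{KM} proved the cavity recursion
on regular trees. Lacker, Ramanan and Wu proved that local convergence
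of graphs carries over to the dynamics \cite{LRW1}, and found closed
equations of another type on random trees \cite{LRW2}. The simplest
rigorous route that we know of in this literature has four stages. One
confines the dependence of a path to a ball in the graph, proves that
the ball with its bonds converges to a Poissonian branching tree (see
e.g.\ \cite{vdH}), derives the cavity recursion on a given tree, and
averages the recursion over trees. Self-averaging calls for the
convergence to be shown for two balls jointly.

In this paper we show that the passage through trees can be left out.
Suppose we know that any fixed number of spins, each with its own
perturbation field, become independent up to time $t-1$. If we prescribe
the paths of some spins up to time $t$, they act on their neighbours as
perturbation fields, and they read these neighbours only up to time
$t-1$. What we need to know about the neighbours is then exactly what we
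have supposed. This one step gives independence up to time $t$, the
existence of the limit, and the closed equation.

The tools are familiar. Trading a spin for a field on its neighbours is
the basic identity of the dynamic cavity method \cite{NB,KM}. Removing
several sites at once is standard in the rigorous statics of diluted
models \cite{T}. Asymptotic independence and its link with
self-averaging are known as propagation of chaos \cite{Sz}, and the use
of normalization to avoid error estimates is Scheff\'e's \cite{S}. Our
contribution is the induction that combines them. The whole proof of the
equation is in section \ref{sec:proof}, and it relies on none of the
results cited above. Later sections contain consequences.

\section{Model definitions}

We consider $N$ spins $\sigma_i\in\{-1,1\}$, drawn at time zero
independently from a distribution $p_0$. At each step all spins are
updated, independently given the current state, according to
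\begin{equation}
{\rm Prob}[\sigma_i(t+1)=\sigma]=
\frac{e^{\beta\sigma[\theta(t)+h_i(t)]}}
     {2\cosh(\beta[\theta(t)+h_i(t)])},
\qquad
h_i(t)=u_i(t)+\frac1c\sum_{j\neq i}c_{ij}J_{ij}\sigma_j(t).
\label{eq:dynamics}
\end{equation}
Here $\beta\geq0$, $\theta(t)$ is a uniform external field, and the
$u_i(t)$ are arbitrary real perturbations (called $\theta'$ in
\cite{H}). The quenched disorder is independent for different pairs
$i<j$. The bond $J_{ij}=J_{ji}$ has an arbitrary distribution
$\tilde P$, and is independent of the graph. The variable
$c_{ij}\in\{0,1\}$ equals $1$ with probability $c/N$, where $c>0$ is
fixed. With probability $\epsilon\in[0,1]$ we put $c_{ji}=c_{ij}$, and
otherwise we draw $c_{ji}$ afresh from the same distribution. Averages
over the process, the disorder and the bonds alone are written
$\bra\cdots\ket$, $\overline{\cdots}$ and $\bra\cdots\ket_J$.

We call $i$ and $j$ \emph{linked} if $(c_{ij},c_{ji})\neq(0,0)$, and we
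call this pair of numbers the \emph{type} of the link as seen from $i$.
Type $(x,y)$ has probability $\pi_N(x,y)/N$, with
\begin{equation}
\pi_N(1,1)=c\Big[\epsilon+(1-\epsilon)\frac cN\Big],\qquad
\pi_N(1,0)=\pi_N(0,1)=c(1-\epsilon)\Big(1-\frac cN\Big).
\end{equation}
Since $\pi_N(1,0)=\pi_N(0,1)$, the ensemble is invariant under
permutations of the sites. As $N\to\infty$ these numbers tend to
$\pi(1,1)=c\epsilon$ and $\pi(1,0)=\pi(0,1)=c(1-\epsilon)$, and their
sum $\lambda_N$ tends to $\lambda=c(2-\epsilon)$.

A path with \emph{horizon} $t_m$ is a vector
$\bsigma=(\sigma(0),\ldots,\sigma(t_m))$, and field paths are written in
the same way. For given disorder, the probability that the spins follow
the paths $\bsigma_1,\ldots,\bsigma_N$ is
\begin{equation}
\prod_i K\Big(\bsigma_i\Big|\bu_i+\frac1c\sum_{j\neq i}
c_{ij}J_{ij}\bsigma_j\Big),
\label{eq:product}
\end{equation}
where
\begin{equation}
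K(\bsigma|\bh)=p_0(\sigma(0))\prod_{t=0}^{t_m-1}
\frac{e^{\beta\sigma(t+1)[\theta(t)+h(t)]}}
     {2\cosh(\beta[\theta(t)+h(t)])}.
\label{eq:K}
\end{equation}
Note that $K$ reads its field only up to time $t_m-1$. Surplus entries
of a field path will always be ignored.

Finally, delete $r$ of the $N$ sites, leaving the link probabilities as
they are. In the remaining system \emph{tag} $n$ distinct sites, apply
the perturbations $\bu_1,\ldots,\bu_n$ to them, and perturb no other
site. We write
\[
P_{N,r}(\bsigma_1,\ldots,\bsigma_n|\bu_1,\ldots,\bu_n)
\]
for the disorder-averaged probability that the tagged spins follow the
paths $\bsigma_1,\ldots,\bsigma_n$. It does not matter which sites are
deleted or tagged. The order parameter of \cite{H} is the limit of
$P_{N,0}(\bsigma|\bu)$.

\section{Induction on the time horizon}
\label{sec:proof}

We prove the following statement. \emph{For every finite horizon $t_m$
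there is a function $P(\bsigma|\bu)$ such that, for all fixed
$r,n\geq0$, all paths and all perturbations,}
\begin{equation}
\lim_{N\to\infty}
P_{N,r}(\bsigma_1,\ldots,\bsigma_n|\bu_1,\ldots,\bu_n)
=\prod_{a=1}^nP(\bsigma_a|\bu_a).
\label{eq:claim}
\end{equation}
\emph{It equals $p_0(\sigma(0))$ for $t_m=0$, and is given for
$t_m\geq1$ by the closed equation \eqref{eq:closed} below.} The case
$n=1$ of \eqref{eq:claim} implies that $P(\bsigma|\bu)$ is normalized in
$\bsigma$ and measurable in $\bu$.

For $t_m=0$ the statement is our choice of initial conditions. Let
$t_m\geq1$, and assume \eqref{eq:claim} for horizon $t_m-1$. Fix $r$,
the tagged sites $a=1,\ldots,n$, and their paths and perturbations.
There are $M=N-r-n$ untagged sites.

\paragraph{Counting stars.}
We look only at graphs in which no two tagged sites are linked to each
other or to a common site. Each tagged site $a$ is then the centre of
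its own star, with $k_a\geq0$ leaves. Order these leaves by site index,
and let $\omega_a=((x_{a\ell},y_{a\ell}))_{\ell\leq k_a}$ list the types
of their links as seen from $a$. With $k=\sum_ak_a$, the probability of
finding disjoint stars with the pattern
$\bomega=(\omega_1,\ldots,\omega_n)$ is
\[
w_N(\bomega)=\frac{M!}{(M-k)!\,\prod_ak_a!}\;
\Big(1-\frac{\lambda_N}{N}\Big)^{nM+\binom n2-k}\;
\prod_{a,\ell}\frac{\pi_N(x_{a\ell},y_{a\ell})}{N}.
\]
The three factors account for the choice of the leaves, the absent links
and the present links. Hence
\begin{equation}
w_N(\bomega)\;\to\;w(\bomega)=\prod_{a=1}^n\Big[
\frac{e^{-\lambda}}{k_a!}\prod_{\ell\leq k_a}
\pi(x_{a\ell},y_{a\ell})\Big],
\qquad\qquad \sum_{\bomega}w(\bomega)=1.
\label{eq:w}
\end{equation}
The sum runs over the countable set of all patterns, and equals one
because each $a$ contributes $\sum_{k_a}e^{-\lambda}\lambda^{k_a}/k_a!$.

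\paragraph{Removing the centres.}
Take a pattern with $w(\bomega)>0$, so that $w_N(\bomega)>0$ for large
$N$. Let $f_N(\bomega)$ be the probability that the tagged spins follow
their prescribed paths, conditional on this pattern. To compute it, fix
also the positions of the leaves and the bonds $J_{a\ell}$ of the stars.
In \eqref{eq:product} the paths $\bsigma_1,\ldots,\bsigma_n$ are now
constants. The factors of the untagged sites therefore form the
expression \eqref{eq:product} for the system of these $M$ sites alone,
with perturbation $y_{a\ell}J_{a\ell}\bsigma_a/c$ at leaf $(a,\ell)$ and
none elsewhere. The disorder within that system is independent of
everything we have fixed. The $n$ remaining factors depend on that
system only through the paths $\btau_{a\ell}$ of the leaves up to time
$t_m-1$. Summing over all other spin variables and averaging over the
disorder gives the exact identity
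\begin{equation}
f_N(\bomega)=\Big\bra\sum_{\{\btau_{a\ell}\}}
P_{N,r+n}\Big(\{\btau_{a\ell}\}\Big|
\Big\{\frac{y_{a\ell}J_{a\ell}}{c}\bsigma_a\Big\}\Big)
\prod_{a=1}^nK\Big(\bsigma_a\Big|\bu_a+\sum_{\ell\leq k_a}
\frac{x_{a\ell}J_{a\ell}}{c}\btau_{a\ell}\Big)\Big\ket_J .
\label{eq:removal}
\end{equation}
The sum is finite and the $\btau_{a\ell}$ have horizon $t_m-1$. By the
induction hypothesis and bounded convergence, $f_N(\bomega)$ tends to
\begin{equation}
f(\bomega)=\prod_{a=1}^n\Big\bra\sum_{\btau_1\ldots\btau_{k_a}}
K\Big(\bsigma_a\Big|\bu_a+\sum_{\ell\leq k_a}
\frac{x_{a\ell}J_{\ell}}{c}\btau_{\ell}\Big)
\prod_{\ell\leq k_a}
P\Big(\btau_\ell\Big|\frac{y_{a\ell}J_\ell}{c}\bsigma_a\Big)
\Big\ket_J .
\label{eq:f}
\end{equation}

\paragraph{Summing over stars.}
Different patterns are disjoint events. For any finite set $F$ of
patterns with $w>0$, and for large $N$, we thus have
\[
\sum_{\bomega\in F}w_N(\bomega)f_N(\bomega)\;\leq\;
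P_{N,r}(\bsigma_1,\ldots,\bsigma_n|\bu_1,\ldots,\bu_n)\;\leq\;
1-\sum_{\bomega\in F}w_N(\bomega)[1-f_N(\bomega)].
\]
Let $N\to\infty$, and then let $F$ exhaust these patterns. Because
$\sum_{\bomega}w(\bomega)=1$, both bounds tend to
$\sum_{\bomega}w(\bomega)f(\bomega)$. By \eqref{eq:w} and \eqref{eq:f}
this sum of non-negative terms is a product over $a$, and it does not
depend on $r$. This proves \eqref{eq:claim} for horizon $t_m$, with
\begin{align*}
P(\bsigma|\bu)={}&\sum_{k\geq0}\frac{e^{-\lambda}}{k!}
\prod_{\ell=1}^k\Big\{\sum_{(x_\ell,y_\ell)}\pi(x_\ell,y_\ell)
\int\!\tilde P(dJ_\ell)\sum_{\btau_\ell}
P\Big(\btau_\ell\Big|\frac{y_\ell J_\ell}{c}\bsigma\Big)\Big\}\\
&\times K\Big(\bsigma\Big|\bu+\frac1c\sum_{\ell=1}^k
x_\ell J_\ell\btau_\ell\Big).
\end{align*}
The sums and integrals in braces act also on the factor that follows
them.

It remains to simplify. A leaf of type $(0,1)$ does not appear in $K$,
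so by normalization it contributes just the number $c(1-\epsilon)$. If
there are $j$ such leaves and $k$ others, the combinatorial factor is
$\binom{k+j}{j}/(k+j)!=1/(k!\,j!)$. The sum over $j$ then gives
$e^{c(1-\epsilon)}$, which turns $e^{-\lambda}$ into $e^{-c}$. Writing
out the other two types and the kernel \eqref{eq:K}, we arrive at
\begin{equation}
\boxed{
\begin{aligned}
P(\bsigma|\bu)={}&\sum_{k\geq0}\frac{e^{-c}c^k}{k!}
\prod_{\ell=1}^k\Big\{\int\!\tilde P(dJ_\ell)\sum_{\btau_\ell}
\Big[\epsilon P\Big(\btau_\ell\Big|\frac{J_\ell\bsigma}{c}\Big)
+(1-\epsilon)P(\btau_\ell|\bnull)\Big]\Big\}\\
&\times p_0(\sigma(0))\prod_{t=0}^{t_m-1}
\frac{e^{\beta\sigma(t+1)[\theta(t)+u(t)
+c^{-1}\sum_{\ell}J_\ell\tau_\ell(t)]}}
{2\cosh(\beta[\theta(t)+u(t)+c^{-1}\sum_{\ell}J_\ell\tau_\ell(t)])}
\end{aligned}}
\label{eq:closed}
\end{equation}
and the proof is complete.\hfill$\square$

\medskip
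This is the main equation of \cite{H}, found at the end of section 3
there. The $\btau_\ell$ may equally be given horizon $t_m$, since their
last entries do not occur in the second line and can be summed out. With
horizon $t_m-1$, as here, \eqref{eq:closed} is an explicit recursion in
the horizon, and so has exactly one solution starting from $p_0$. It
describes a spin with a Poissonian number of inputs, each of which is,
with probability $\epsilon$, driven in return by that spin's own path.

\section{Fully asymmetric connectivity}
\label{sec:asymm}

For $\epsilon=0$ the right-hand side of \eqref{eq:closed} contains only
$P(\cdot|\bnull)$, and we recover the reduced theory of \cite{H}. Let
${\rm E}$ denote the average over a Poissonian $k$ with mean $c$, over
$k$ bonds, and over $k$ independent paths $\btau_\ell$ drawn from
$P(\cdot|\bnull)$. Given these, and for $\bu=\bnull$, the entries of
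$\bsigma$ are independent, and $\sigma(t+1)$ has mean
\[
g_t=\tanh\Big(\beta\Big[\theta(t)
+\frac1c\sum_{\ell=1}^kJ_\ell\tau_\ell(t)\Big]\Big).
\]
The averages $m(t)$ of $\sigma(t)$ and $C(t,t')$ of
$\sigma(t)\sigma(t')$ under $P(\cdot|\bnull)$ therefore obey
\begin{equation}
m(t+1)={\rm E}[g_t],\qquad\qquad
C(t+1,t'+1)={\rm E}[g_tg_{t'}]\quad(t\neq t').
\label{eq:mC}
\end{equation}
These equations close, because $(\tau_\ell(t),\tau_\ell(t'))$ takes the
value $(\tau,\tau')$ with probability
$\frac14[1+m(t)\tau+m(t')\tau'+C(t,t')\tau\tau']$. It was argued in
\cite{H} that in zero field they have no spin-glass solution. A short
proof of this is given in appendix \ref{app:SG}.

\section{Arbitrary connectivity symmetry}

We return to general $\epsilon$. Section \ref{sec:proof} used the
explicit form of $K$ only to write out the final formula. In particular
we may let the state $\sigma$ of a site range over any finite set, let
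it emit a signal $s(\sigma)\in\mathbb R^d$, let all fields take values
in $\mathbb R^d$, and put
\begin{equation}
\begin{aligned}
h_i(t)&=u_i(t)+\frac1c\sum_{j\neq i}c_{ij}J_{ij}s(\sigma_j(t)),\\
K(\bsigma|\bh)&=p_0(\sigma(0))\prod_{t<t_m}
W_t(\sigma(t+1)|\sigma(t),h(t)),
\end{aligned}
\label{eq:general}
\end{equation}
with any transition probabilities $W_t$ that are measurable in the
field. The proof holds word for word, once each path that occurs inside
a field is replaced by its signal. This includes $\beta=\infty$, with
ties broken by a fair coin, and it has the following two applications.

\subsection{Self-averaging}

Without perturbations, the fraction
$N^{-1}\sum_i\delta_{\bsigma,\bsigma_i}$ of spins that follow a path
$\bsigma$ has mean $P_{N,0}(\bsigma|\bnull)$ and second moment
\[
\frac1NP_{N,0}(\bsigma|\bnull)
+\Big(1-\frac1N\Big)P_{N,0}(\bsigma,\bsigma|\bnull,\bnull).
\]
By \eqref{eq:claim} with $n=1,2$, this fraction converges to
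$P(\bsigma|\bnull)$ in mean square, over process and disorder together.

For a perturbation $\bu$, let $X_i=\bra\delta_{\bsigma,\bsigma_i}\ket$
be computed at fixed disorder with $\bu$ applied at site $i$ only. Two
copies of the system, run independently on the same disorder, form a
model of the type \eqref{eq:general} with four states and $d=2$. Perturb
its site 1 by $(\bu,\bnull)$ and its site 2 by $(\bnull,\bu)$. Then
$\overline{X_1X_2}$ is the probability that site 1 of the first copy and
site 2 of the second copy both follow $\bsigma$. By \eqref{eq:claim} for
the doubled model, its limit is the product of two one-site limits,
namely those of $\overline{X_1}$ and $\overline{X_2}$. Each of these is
$P(\bsigma|\bu)$. The same second moment calculation now gives
$N^{-1}\sum_iX_i\to P(\bsigma|\bu)$ in mean square over the disorder.

\subsection{Recurrent neural networks}

Let each site carry an independent uniformly random vector
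$\bxi_i\in\{-1,1\}^p$, with $p$ fixed. Let the bonds be
$\bxi_i\cdot\bxi_j$, and draw the $\sigma_i(0)$ independently from
$p_0(\cdot|\bxi_i)$. These bonds are not independent, but the model is
still of the type \eqref{eq:general}. Take the state $(\bxi,\sigma)$,
the signal $\sigma\bxi$ and $J_{ij}=1$, and let $W_t$ keep $\bxi$ fixed
while updating $\sigma$ in the field $\theta(t)+\bxi\cdot h(t)$. The
limiting path probability of a site with vector $\bxi$, under a scalar
perturbation path $\bu$, therefore exists and obeys
\begin{align*}
P_{\bxi}(\bsigma|\bu)={}&\sum_{k\geq0}\frac{e^{-c}c^k}{k!}
\prod_{\ell=1}^k\Big\{2^{-p}\sum_{\bxi_\ell,\btau_\ell}\Big[
\epsilon P_{\bxi_\ell}\Big(\btau_\ell\Big|
\frac{\bxi\cdot\bxi_\ell}{c}\bsigma\Big)
+(1-\epsilon)P_{\bxi_\ell}(\btau_\ell|\bnull)\Big]\Big\}\\
&\times K_{\bxi}\Big(\bsigma\Big|\bu+\sum_{\ell=1}^k
\frac{\bxi\cdot\bxi_\ell}{c}\btau_\ell\Big),
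\end{align*}
where $K_{\bxi}$ is \eqref{eq:K} with initial distribution
$p_0(\cdot|\bxi)$. At $\epsilon=0$ the one-time marginals of this
equation are the sublattice equations of \cite{H}.

\section{Discussion}

We have proved the path probability equation of \cite{H} for every
finite horizon and all values of the model parameters. The proof
consists of the Poisson limit \eqref{eq:w}, the identity
\eqref{eq:removal}, and the fact that probabilities add up to one. In
contrast to the original derivation it has no conjugate fields and no
functional saddle-point to justify, and self-averaging is a conclusion.

Unrolling the induction would of course generate the branching tree of
the cavity method. The saving is that this tree never has to be
constructed, compared with the graph, or averaged over. On a tree, the
neighbours of a removed site decouple because their branches are
disconnected. To transfer this to a random graph one must control the
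graph to depth $t_m$. In \eqref{eq:removal} we never ask how the leaves
are connected through the rest of the system, because the induction
hypothesis already gives their joint law. Of the four stages listed in
the introduction, only the removal identity and a count of nearest
neighbours are left. There are also no graph-dependent messages, and the
two decoupling assumptions of \cite{NB} are replaced by the single
proven statement \eqref{eq:claim}.

As in the derivation of \cite{H}, the limit $N\to\infty$ is taken at
fixed horizon. We make no claim about times that grow with $N$, or about
the approximate stationary solutions proposed there for $\epsilon>0$.

\appendix
\section{No spin-glass solution for fully asymmetric graphs}
\label{app:SG}

Let $\epsilon=0$, and let $\theta(t)=0$ and $m(t)=0$ for all $t$. The
second equation of \eqref{eq:mC} then reads $C(t+1,t'+1)=G(C(t,t'))$,
where
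\[
G(q)={\rm E}[g(\tau)g(\tau')],\qquad\qquad
g(\tau)=\tanh\Big(\frac\beta c\sum_{\ell=1}^kJ_\ell\tau_\ell\Big),
\]
and the pairs $(\tau_\ell,\tau'_\ell)$ are independent with distribution
$\frac14(1+q\tau_\ell\tau_\ell')$. A spin-glass solution is a non-zero
fixed point of $G$ in $[-1,1]$.

We use the standard calculation of noise stability \cite{OD}. For given
$k$ and bonds, expand $g(\tau)=\sum_S\hat g_S\prod_{\ell\in S}\tau_\ell$
over the subsets $S$ of $\{1,\ldots,k\}$. The average of
$\prod_{\ell\in S}\tau_\ell\prod_{\ell\in S'}\tau'_\ell$ is
$q^{|S|}\delta_{SS'}$, so $G(q)={\rm E}\sum_S\hat g_S^2q^{|S|}$. Since
$g$ is odd we have $\hat g_\emptyset=0$. Moreover $\sum_S\hat g_S^2$ is
the average of $g^2$, which is at most one and vanishes for $k=0$. Hence
\[
|G(q)|\leq(1-e^{-c})|q|,
\]
and $q=0$ is the only fixed point, at every temperature and for every
bond distribution.

\end{document}
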